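# KERNEL ESTIMATION OF THE GINI INDEX UNDER FINITE VARIANCE: EXACT BANDWIDTH CONDITIONS AND CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION AND STATEMENT OF THE PROBLEM

An empirical study of incomes usually reports both the shape of their distribution and a measure of their inequality, most often the Gini index $R$. The shape is conveniently described by a kernel density estimate, with a bandwidth $h$ selected from the sample (Park and Marron, 1990). One would like to compute the index from that same estimate, and to attach a valid confidence interval to it.

Conti and Giorgi (2001) studied the resulting estimator. Their main result (Proposition 4 of their paper) is that, under finite variance, it is asymptotically normal around $R$ when $h$ is deterministic and $h=o(n^{-1/2})$, $n$ being the sample size. For a smooth density such a bandwidth is much too small, and in their Remark 3 they suggested using the interval with larger ones as well, such as $h\sim n^{-1/5}$.

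Much is known about this conflict for other functionals. With non-negative kernels and smooth densities, $h=o(n^{-1/4})$ is the familiar condition for smoothed empirical processes (van der Vaart, 1994; see Radulović and Wegkamp, 2003, for necessary and sufficient conditions). The order $n^{-1/5}$ is too large for the distribution function (Hjort and Walker, 2001). Kernels of higher order can reconcile optimal density estimation with root-$n$ estimation of functionals, when a deterministic bandwidth is matched to an assumed smoothness; see Bickel and Ritov (2003), Newey, Hsieh and Robins (2004), Giné and Nickl (2008), and Beutner and Zähle (2023). Giné and Nickl (2009) adapt to unknown smoothness by a selector which is constrained to keep the estimate near the empirical distribution. Qiu, Luedtke and Carone (2021) give sufficient conditions for cross-validated series estimators.

The least squares cross-validation bandwidth has its own literature. Its optimality for the density is due to Hall (1983) and Stone (1984), and van Es (1992) found its behaviour for densities with finitely many jumps or kinks. These works do not determine the populations for which it leads to valid inference on $R$.

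The present paper settles this question, and shows that a change of kernel removes the restriction. Incomes are assumed non-negative with finite variance, and the asymptotic variance of the sample Gini index is assumed positive. No smoothness is required, nor even the existence of a density. There are three main results.

First, for symmetric non-negative kernels with a finite first moment, Proposition 3 gives a necessary and sufficient condition on an arbitrary data-dependent bandwidth for the limit theorem of Conti and Giorgi. With $h\sim n^{-1/5}$, the coverage of the interval tends to zero for every population.

Second, for a class of non-negative unimodal kernels which includes the Gaussian and Epanechnikov ones, Proposition 6 gives a necessary and sufficient condition on the population for the limit theorem to hold at the cross-validation bandwidth. It also characterizes the populations for which the normalized error diverges.

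Third, for smooth monotone flat-top kernels, which are signed, the limit theorem holds at the unmodified cross-validation bandwidth for every population (Proposition 7). This follows from an inequality valid for each sample. The conclusion survives a correction which turns the estimate into a true density (Proposition 8).

## 2. THE SMOOTHING TERM: BASIC PROPERTIES AND CONSISTENCY

Throughout, $X_1,\dots,X_n$, $n\ge2$, are independent non-negative variables with distribution function $F$, mean $\mu>0$ and finite variance. We put $\Delta=\mathrm E|X_1-X_2|$ and $R=\Delta/(2\mu)$. The characteristic function is $\phi$, and $F_n$, $\phi_n$, $\hat\mu$ are the empirical versions of $F$, $\phi$, $\mu$. The density, when it exists, is $f$. The norm of $L^2(\mathbb R)$ is $\|\cdot\|$, with $\|f\|=\infty$ if there is no square integrable density. Integrals without limits are over $(0,\infty)$. The letters $c,C$ denote positive constants, and $\asymp$ means that the ratio lies between two such constants.

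For an even kernel $K$ with Fourier transform $k$, define

$$\hat f_h(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big),\qquad \hat\Delta_h=\int_{\mathbb R^2}|x-y|\hat f_h(x)\hat f_h(y)\,dx\,dy,\qquad \hat R_h=\frac{\hat\Delta_h}{2\hat\mu}.\tag{1}$$

For $h=0$ the estimate is the empirical distribution, so that $\hat R_0$ is the sample Gini index. The event $\hat\mu=0$ occurs a.s. only finitely often, and is ignored. A *bandwidth* $\hat h=\hat h_n$ is any finite non-negative random variable, with arbitrary dependence on the sample.

In this section and the next, $K$ is an even probability density with a finite first moment. Let $U,V$ be independent with density $K$, and put $W=U-V$, $\Delta_K=\mathrm E|W|$ and $\kappa=\mathrm EU^2\le\infty$. The effect of smoothing is described by

$$q(r)=P(|X_1-X_2|\le r),\qquad B(h)=h\int q(hu)\,P(|W|>u)\,du.\tag{2}$$

We write $q_n$, $B_n$ for the same quantities computed from $F_n$, and $D_n=\sup|F_n-F|$.

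*Proposition 1.* (I) For every sample and every $h\ge0$,

$$\hat\Delta_h=\hat\Delta_0+B_n(h),\qquad 0\le B_n(h)\le h\Delta_K,\qquad |B_n(h)-B(h)|\le4h\Delta_KD_n.\tag{3}$$

(II) The function $B$ is continuous and strictly increasing, and

$$\lambda B(h)\le B(\lambda h)\le5\lambda^2B(h),\qquad\lambda\ge1.\tag{4}$$

If $\kappa<\infty$, then $B(h)\asymp hq(h)$.

(III) As $h\to0$,

$$B(h)/h\to\Delta_K\,q(0),\qquad B(h)/h^2\to2\kappa\|f\|^2\in(0,\infty].\tag{5}$$

*Proof.* (I) Since $W$ is symmetric,

$$\mathrm E|x+hW|=\mathrm E\max(|x|,h|W|)=|x|+h\int 1_{\{|x|\le hu\}}P(|W|>u)\,du.$$

Averaging over the $n^2$ differences $x=X_j-X_l$ gives the first two claims. The measures $F_n$ and $F$ differ by at most $2D_n$ on intervals. Replacing the factors of $F_n\times F_n$ one at a time, we get $|q_n-q|\le4D_n$, and hence the third claim.

(II) Let $p_j=P(jr\le X_1<(j+1)r)$, $r>0$. Then $0<\sum p_j^2\le q(r)$, and by the Cauchy–Schwarz inequality

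$$q(\lambda r)\le\sum_{|j-l|\le\lceil\lambda\rceil}p_jp_l\le(2\lceil\lambda\rceil+1)\,q(r)\le5\lambda\,q(r).$$

This and the monotonicity of $q$ give (4) and strict monotonicity of $B$. They also give $\frac15\min(1,u)\le q(hu)/q(h)\le5\max(1,u)$, which proves the last claim. Continuity follows from $B(h)=\mathrm E|X_1-X_2+hW|-\Delta$, with $W$ independent of the sample.

(III) The first limit follows from (2) by dominated convergence. For the second, the identity

$$|x|=\frac2\pi\int(1-\cos tx)\,t^{-2}dt\tag{6}$$

yields

$$\frac{B(h)}{h^2}=\frac2\pi\int|\phi(t)|^2\,\frac{1-k(ht)^2}{(ht)^2}\,dt.$$

The last fraction lies in $[0,\kappa]$ and tends to $\kappa$, and $\int|\phi|^2=\pi\|f\|^2$. Apply dominated convergence if the limit is finite, and Fatou's lemma otherwise. ∎

A first consequence is an exact condition for consistency.

*Proposition 2.* $\hat R_{\hat h}\to R$ almost surely (in probability) if and only if $\hat h\to0$ almost surely (in probability).

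*Proof.* By the strong laws for means and $V$-statistics, $\hat\mu\to\mu$ and $\hat\Delta_0\to\Delta$ a.s. Consistency is therefore equivalent to $B_n(\hat h)\to0$. Sufficiency follows from (3). For necessity, $\hat h\ge\epsilon$ implies $B_n(\hat h)\ge B_n(\epsilon)$, and $B_n(\epsilon)\to B(\epsilon)>0$ a.s. ∎

## 3. ARBITRARY BANDWIDTHS: LIMIT DISTRIBUTION AND CONFIDENCE INTERVALS

Hoeffding (1948) proved that

$$Z_n=\sqrt n(\hat R_0-R)\xrightarrow{d}N(0,\sigma_R^2),\qquad\sigma_R^2=\mu^{-2}\,\mathrm{Var}\big\{\mathrm E(|X_1-X_2|\mid X_1)-RX_1\big\}.\tag{7}$$

From now on we assume $\sigma_R>0$. Let $\hat\sigma$ be any consistent estimator of $\sigma_R$, for instance the one obtained by replacing $F$ with $F_n$ in (7). The statement under study is

$$\sqrt n(\hat R_{\hat h}-R)\xrightarrow{d}N(0,\sigma_R^2).\tag{8}$$

It implies that the interval $I_\alpha=\hat R_{\hat h}\mp z_{\alpha/2}\hat\sigma/\sqrt n$ has limiting coverage $1-\alpha$. Here $\Phi(z_{\alpha/2})=1-\alpha/2$, and $\Phi$ is the standard normal distribution function.

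*Proposition 3.* Let $K$ be an even probability density with a finite first moment, and let $\hat h$ be any bandwidth.

(I) If $\hat h\xrightarrow{p}0$, then

$$\sqrt n(\hat R_{\hat h}-R)=Z_n+\frac{\sqrt n\,B(\hat h)}{2\mu}+o_p(1).\tag{9}$$

(II) Statement (8) holds if and only if $\sqrt n\,B(\hat h)\xrightarrow{p}0$.

(III) The condition $n^{1/4}\hat h\xrightarrow{p}0$ is always necessary for (8). It is sufficient for all bandwidths if and only if $\kappa\|f\|^2<\infty$. The condition $n^{1/2}\hat h\xrightarrow{p}0$ is always sufficient. It is necessary for all bandwidths if and only if $F$ has an atom.

*Proof.* (I) By (3),

$$\sqrt n\,\Big|\frac{B_n(\hat h)}{\hat\mu}-\frac{B(\hat h)}\mu\Big|\le\hat h\Delta_K\sqrt n\,\Big(\frac{4D_n}{\hat\mu}+\Big|\frac1{\hat\mu}-\frac1\mu\Big|\Big)=\hat h\,O_p(1).$$

(II) The condition implies $\hat h\xrightarrow{p}0$, so it is sufficient by (I). Conversely, assume (8), and write its left side as $Z_n+Y_n$. By (3), $Y_n\ge0$. Since $Z_n+Y_n$ and $Z_n$ have the same limit law, the non-negative variable $\arctan(Z_n+Y_n)-\arctan Z_n$ has mean tending to zero. Tightness of $Z_n$ then gives $Y_n\xrightarrow{p}0$. Proposition 2 allows us to apply (9), which gives the condition.

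(III) Combine (II) with (5). If $\kappa\|f\|^2=\infty$, the solution of $\sqrt nB(h)=1$ is $o(n^{-1/4})$ and violates (8). If $F$ has no atom, then $q(0)=0$, and $h=n^{-1/2}$ satisfies (8). ∎

*Remark 1.* If $n^{1/4}\hat h\xrightarrow{p}\infty$, the coverage of $I_\alpha$ tends to zero. Indeed, $\hat R_h$ is non-decreasing in $h$, and (5) and (9) apply to $\min(\hat h,n^{-1/5})$. The suggestion in Remark 3 of Conti and Giorgi (2001) therefore cannot be followed.

*Remark 2.* Formula (12) of that paper, as printed, differs from (7): its second term should carry the factor $\mathrm{Var}\,X_1$, and its third term the coefficient 4. Likewise, the centring in its formula (11) should have denominator $2\mu$.

## 4. CROSS-VALIDATION: BASICS AND ORDER OF THE BANDWIDTH

To apply Proposition 3 to cross-validation, we need the order of the selected bandwidth for an arbitrary population. Two classes of kernels will be considered.

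(K1) $K$ is a continuous even probability density, non-increasing on $[0,\infty)$, with $\kappa<\infty$ and $|k(u)|\le Cu^{-p}$, $u>0$, for some $p>1$.

(K2) $k$ is even, infinitely differentiable and non-increasing on $[0,\infty)$, with $k=1$ on $[0,1]$ and $k=0$ on $[2,\infty)$.

The first class contains the Gaussian, Epanechnikov and biweight kernels. The second consists of flat-top kernels (Devroye, 1992; Politis and Romano, 1999), which are rapidly decreasing and take both signs. In both cases $|K|\le K(0)$ and $\|K\|^2\le K(0)$.

The criterion of Rudemo (1982) and Bowman (1984) is

$$CV(h)=\|\hat f_h\|^2-\frac{2u_n(h)}h,\qquad u_n(h)=\frac1{n(n-1)}\sum_{j\ne l}K\Big(\frac{X_j-X_l}h\Big).$$

As $h\to\infty$, $hCV(h)\to\|K\|^2-2K(0)<0$. As $h\to0$, $CV(h)$ equals a multiple of $1/h$ plus $o(1)$. The multiple depends on the ties, and is positive if there are none. Thus $CV$, extended to $h=0$ by its possibly infinite limit, attains its minimum on $[0,\infty)$. In the rest of the paper, $\hat h$ is any measurable global minimizer.

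As in Stone (1984) and Chiu (1991), we work with Fourier transforms. Put $m=2k-k^2=1-(1-k)^2$. Parseval's identity and Fourier inversion give

$$CV(h)=-\frac1\pi\int|\phi_n(t)|^2m(ht)\,dt+\frac{2\{K(0)-u_n(h)\}}{nh},\qquad0\le K(0)-u_n(h)\le2K(0).\tag{10}$$

We shall use Wiener's theorem, according to which

$$\omega(S)=\frac1S\int_0^S|\phi|^2\to q(0)\qquad\text{as }S\to\infty.\tag{11}$$

Put $\xi_n=\phi_n-\phi$, so that $\mathrm E|\xi_n(t)|^2\le1/n$. For bounded integrable $\psi$ and $T\le\infty$,

$$n\,\mathrm E\Big|\int_0^T\psi\,\xi_n\Big|^2\le\int_0^T\!\!\int_0^T|\psi(t)\psi(s)\phi(t-s)|\,dt\,ds\le2\int_0^T|\phi|\cdot\int_0^T|\psi|^2.\tag{12}$$

The next proposition controls the noise in (10) at all small bandwidths simultaneously. Its proof combines standard decoupling and symmetrization (de la Peña and Giné, 1999) with the maximal ergodic inequality (Wiener, 1939). The latter states that $\mathrm E\sup_r(r^{-1}\sum_{s=1}^r|\zeta_s|)^2\le4\mathrm E|\zeta_1|^2$ for every strictly stationary sequence $(\zeta_s)$.

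*Proposition 4.* Let $F$ be continuous, and let $\eta_n\to0$ be deterministic. If $g$ is continuous on $[0,\infty)$ and $g(u)=O(u^{-p})$ at infinity for some $p>1$, then

$$\sup_{0<h\le\eta_n}\Big|nh\int|\xi_n(t)|^2g(ht)\,dt-\int g\Big|\xrightarrow{p}0.\tag{13}$$

Consequently, under (K1) or (K2), uniformly in $0<h\le\eta_n$,

$$CV(h)=\frac{\|K\|^2+o_p(1)}{nh}-\frac1\pi\int\{|\phi|^2+2\,\mathrm{Re}(\bar\phi\xi_n)\}(t)\,m(ht)\,dt.\tag{14}$$

*Proof.* Consider the seminorm $N_T(Y)=\sup_{S\ge T}|S^{-1}\int_0^SY|$. We first show that

$$\sup_n\mathrm E\,N_T(n|\xi_n|^2-1)\to0\qquad\text{as }T\to\infty.\tag{15}$$

With $e_j(t)=e^{itX_j}-\phi(t)$, we have $n|\xi_n|^2=n^{-1}\sum_{j,l}e_j\bar e_l$. The diagonal part differs from 1 by at most $3|\phi|$, and $N_T(|\phi|)\to0$ by (11).

The off-diagonal part is four times the average, over all subsets $I$ of $\{1,\dots,n\}$, of

$$n^{-1}\sum_{j\in I}e_j\sum_{l\notin I}\bar e_l.$$

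Fix $I$. The two sums are independent and centred. Symmetrizing each in turn replaces $e_j$ by $\epsilon_je^{itX_j}$, with independent random signs $\epsilon_j$, at the cost of a factor 4 in the mean of $N_T$. We may take $\epsilon_j=\mathrm{sign}\cos\theta_j$, with the $\theta_j$ uniform on $[0,2\pi)$ and independent of everything else. Since $\mathrm E(e^{i\theta_j}\mid\epsilon_j)=2\epsilon_j/\pi$, Jensen's inequality replaces $\epsilon_j$ by $e^{i\theta_j}$ at the cost of a factor $\pi^2/4$. It is therefore enough to bound $\mathrm EN_T(Y)$ for

$$Y(t)=\frac1n\sum_{j\in I}e^{i(\theta_j+tX_j)}\sum_{l\notin I}e^{-i(\theta_l+tX_l)}.$$

This process is strictly stationary, because adding $sX_j$ to $\theta_j$ modulo $2\pi$ preserves the law of $(X_j,\theta_j)$. Moreover,

$$\mathrm E\,Y(t)\overline{Y(s)}=n^{-2}|I|(n-|I|)\,|\phi(t-s)|^2\le\tfrac14|\phi(t-s)|^2.$$

Let $\ell=\sqrt T\ge1$. Let $\zeta_r$ and $\zeta_r'$ be the averages of $Y$ and $|Y|$ over $[(r-1)\ell,r\ell]$. Then $\mathrm E|\zeta_r|^2\le\omega(\ell)/2$ and $\mathrm E\zeta_r'^2\le1/4$. For $r\ell\le S<(r+1)\ell$,

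$$\Big|\frac1S\int_0^SY\Big|\le\frac1r\sum_{s=1}^r|\zeta_s|+\frac{\zeta'_{r+1}}r.$$

Hence $\mathrm EN_T(Y)\le\{2\omega(\ell)\}^{1/2}+\frac12(\sum_{r\ge\lfloor\ell\rfloor}r^{-2})^{1/2}$, and (15) follows.

Relation (15) gives (13) for finite linear combinations of indicators $1_{[0,b]}$. Given $1<p'<p$ and $\epsilon>0$, there is such a combination $g_\epsilon$ with

$$|g-g_\epsilon|\le\epsilon\sum_{j\ge0}2^{-jp'}1_{[0,2^j]}.$$

With probability tending to one, $N_{1/\eta_n}(n|\xi_n|^2)\le2$. On this event, replacing $g$ by $g_\epsilon$ changes the left side of (13) by at most $3\epsilon\sum2^{j(1-p')}$. This proves (13).

Finally, $\mathrm E\sup_{h\le\eta_n}|u_n(h)|\to0$ by dominated convergence, since $X_1\ne X_2$ a.s. and $K$ vanishes at infinity. As $\pi^{-1}\int m=2K(0)-\|K\|^2$, (10) and (13) give (14). ∎

The order of $\hat h$ is governed by the positive functions

$$a(h)=h^5\int_0^{1/h}t^4|\phi(t)|^2dt,\qquad A(h)=\sup_{0<g\le h}a(g).$$

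We note that

$$\int_{T/2}^T|\phi|^2\le16\,T\,a(1/T).\tag{16}$$

*Proposition 5.* Under (K1) there are constants $\Lambda>1$, $C>0$ and $c_1\in(0,1)$, depending only on $K$, with the following properties.

(I) For all $n\ge2$ and $h>0$, $P(\hat h\ge\Lambda h)\le C/\{nA(h)\}$. In particular, $\hat h\xrightarrow{p}0$.

(II) If $h_n>0$ is deterministic and $nA(h_n)\le c_1$ along a sequence of sample sizes, then $P(\hat h\ge c_1h_n)\to1$ along that sequence.

*Proof.* (I) Since $m$ may oscillate, we compare $CV(\hat h)$ with an average of values of $CV$. Let $G$ have the gamma distribution with shape $1+\gamma$ and unit scale, and let $\bar m(u)=\mathrm E\,m(uG)$. We claim that $\gamma\in(0,1]$ and $\Lambda$ can be chosen so that

$$\bar m(u)-m(\lambda u)\ge c\,u^4\,1_{\{u\le1\}},\qquad u\ge0,\quad\lambda\ge\Lambda.\tag{17}$$

We have $1-k(u)\sim\kappa u^2/2$ at zero, $k<1$ elsewhere, and $k\to0$ at infinity. Thus

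$$c_0\min(1,u^4)\le1-m(u)\le C_0u^4.$$

For every $\gamma\le1$ it follows that $1-\bar m(u)\le120C_0u^4$. Put $u_0^4=c_0/(120C_0+1)$. For $u\le u_0$ and $\lambda\ge1/u_0$, the left side of (17) is at least $c_0u^4/u_0^4-120C_0u^4=u^4$.

For $u\ge u_0$, observe that $\bar m(u)$ is a positive multiple of $u^{-1-\gamma}L(\gamma,1/u)$, where

$$L(\gamma,s)=\int m(v)v^\gamma e^{-sv}dv$$

is continuous on $[0,p-1)\times[0,\infty)$. With $\rho_s(x)=s/(s^2+x^2)$ we have, for $s>0$,

$$L(0,s)=2\mathrm E\rho_s(U)-\mathrm E\rho_s(U-V)\ge\mathrm E\rho_s(U)>0,$$

because the convolution of two even unimodal functions is largest at zero. Also $L(0,0)=\pi\{2K(0)-\|K\|^2\}>0$. By compactness, there is $0<\gamma<\min(1,p-1)$ such that $L(\gamma,\cdot)$ is bounded away from zero on $[0,1/u_0]$. Then $\bar m(u)\ge cu^{-1-\gamma}$ for $u\ge u_0$. On this range, $|m(\lambda u)|\le C(\Lambda u)^{-p}\le\bar m(u)/2$ once $\Lambda$ is large. This proves (17).

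Choose $g\le h$ with $a(g)\ge A(h)/2$, and define $a_n$ as $a$, with $\phi_n$ in place of $\phi$. Suppose that $\hat h\ge\Lambda h$. Averaging over $G$ only, and using (10), (17) and $\mathrm E(1/G)=1/\gamma$, we get

$$0\le\mathrm E_G\,CV(gG)-CV(\hat h)\le-\frac{c\,a_n(g)}{\pi g}+\frac{4K(0)}{\gamma ng}.$$

Hence $na_n(g)\le C_1$, with $C_1$ depending only on $K$.

The triangle inequality in $L^2$ gives $\mathrm E\{a_n(g)^{1/2}-a(g)^{1/2}\}^2\le1/(5n)$. If $na(g)\ge4C_1$, Markov's inequality therefore yields $P(na_n(g)\le C_1)\le4/\{5na(g)\}$. Otherwise the bound in (I) is trivial for $C\ge8C_1$.

(II) Since $A$ is positive and non-decreasing, the hypothesis forces $h_n\to0$ and $a(0+)=0$. By (16) and (11), $F$ is continuous, so that Proposition 4 applies.

For $0<h\le h_n$, the function $d(t)=m(ht)-m(h_nt)$ satisfies

$$|d(t)|\le C\min\{(h_nt)^4,\,1,\,(ht)^{-p}\}.$$

Splitting at the points $T_j=2^j/h_n$, $j\ge0$, and using (16), we obtain

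$$\int|\phi|^2|d|\le CA(h_n)\sum_{j\ge0}T_j\min\{1,(hT_j)^{-p}\}\le\frac{CA(h_n)}h\le\frac{Cc_1}{nh}.$$

By (13), with probability tending to one, $\int|\xi_n|^2|d|\le C/(nh)$ for all these $h$. Now (14) and the Cauchy–Schwarz inequality give, uniformly in $0<h\le c_1h_n$,

$$nh\{CV(h)-CV(h_n)\}\ge(1-c_1)\|K\|^2-C(c_1+\sqrt{c_1})-o_p(1),$$

where $C$ depends only on $K$. For small $c_1$, the right side exceeds $\|K\|^2/2$ with probability tending to one. In that case there is no minimizer in $[0,c_1h_n]$. ∎

## 5. CROSS-VALIDATION WITH NON-NEGATIVE KERNELS: LIMIT DISTRIBUTION

The populations for which cross-validation leads to (8) can now be identified. The criterion does not depend on the kernel. It is expressed by the function

$$Q(h)=\frac{A(h)}{h^2q(h)^2}=\frac{\sup_{T\ge1/h}\,T^{-5}\int_0^Tt^4|\phi(t)|^2dt}{h^2\,P(|X_1-X_2|\le h)^2}.$$

*Proposition 6.* Assume (K1), and let $\hat h$ be the cross-validation bandwidth.

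(I) Statement (8) holds if and only if $Q(h)\to\infty$ as $h\to0$. If this condition fails, then $\liminf P(R\in I_\alpha)<1-\alpha$ for all sufficiently small $\alpha$.

(II) $\sqrt n(\hat R_{\hat h}-R)\xrightarrow{p}+\infty$ if and only if $Q(h)\to0$ as $h\to0$. In this case the coverage of $I_\alpha$ tends to zero.

(III) Suppose that $T^{-1}\int_0^Tt^4|\phi(t)|^2dt\to J\in(0,\infty)$ as $T\to\infty$. Then $\|f\|<\infty$ and

$$\sqrt n(\hat R_{\hat h}-R)\xrightarrow{d}N\Big(\frac{\kappa\|K\|\,\|f\|^2}{\mu\sqrt{3Jc_K}},\ \sigma_R^2\Big),\qquad c_K=\frac1\pi\int\frac{\{1-k(u)\}^2}{u^4}\,du.$$

*Proof.* Expansion (9) holds by Proposition 5(I), and $Q\asymp A/B^2$ by Proposition 1(II). For fixed $y>0$, let $h_n$ solve $\sqrt nB(h_n)=y$. Then $h_n\to0$ and

$$nA(h_n)\asymp y^2Q(h_n).\tag{18}$$

(I) Let $Q\to\infty$. By (18) and Proposition 5(I), $\hat h<\Lambda h_n$ with probability tending to one. On this event $\sqrt nB(\hat h)\le5\Lambda^2y$, by (4). Since $y$ is arbitrary, (8) follows.

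Conversely, suppose that $Q(g_j)\le M$ for a sequence $g_j\to0$. Then $A(g_j)\to0$, so that $n_j=\lfloor c_1/A(g_j)\rfloor\to\infty$. Along these sample sizes, Proposition 5(II) and (4) show that, with probability tending to one,

$$\sqrt{n_j}\,B(\hat h)\ge\tfrac15c_1^2\sqrt{n_j}\,B(g_j)\ge cM^{-1/2}.$$

Thus (8) fails. Moreover, by (9), the probability that $I_\alpha$ lies entirely above $R$ is at least $1-\Phi(z_{\alpha/2}-\delta)-o(1)$ along $n_j$, where $\delta>0$ does not depend on $\alpha$. For large $z$ we have $1-\Phi(z-\delta)>2\{1-\Phi(z)\}$, which proves the claim on coverage.

(II) Let $Q\to0$. By (18) and Proposition 5(II), $\sqrt nB(\hat h)\ge c_1^2y/5$ with probability tending to one, for every $y$. Divergence follows from (9).

Conversely, suppose that $Q(g_j)\ge\epsilon>0$ for a sequence $g_j\to0$. Put $n_j=\lceil y^2/B(g_j)^2\rceil$, so that $n_jA(g_j)\ge c\epsilon y^2$. For a large fixed $y$, Proposition 5(I) gives $\hat h<\Lambda g_j$ with probability at least $1/2$. On this event $\sqrt{n_j}B(\hat h)\le5\Lambda^2\{y+o(1)\}$, which excludes divergence.

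(III) The hypothesis says that $a(h)\sim Jh^4$, and hence $A(h)\sim Jh^4$. By (16), $\int_{T/2}^T|\phi|^2=O(T^{-3})$, so that both $|\phi|^2$ and $|\phi|$ are integrable. Put $\tau=n^{-1/4}$. By Proposition 5, $\hat h/\tau$ is tight in $(0,\infty)$. We show that

$$\tau^{-3}\{CV(x\tau)-CV(\tau)\}\xrightarrow{p}\|K\|^2(x^{-1}-1)+Jc_K(x^3-1),\tag{19}$$

uniformly on compact subsets of $(0,\infty)$.

The first term of (14) gives the first term of the limit. Put $d_x(u)=m(xu)-m(u)$. The measures $\nu_n(du)=\tau^{-4}u^4|\phi(u/\tau)|^2du$ satisfy $\nu_n[0,u]\to Ju$ and $\nu_n[0,u]\le Cu$. The function $d_x(u)u^{-4}$ is bounded, continuous, and $O(u^{-4})$ at infinity. Therefore

$$\tau^{-3}\int|\phi(t)|^2d_x(\tau t)\,dt=\int\frac{d_x(u)}{u^4}\,\nu_n(du)\to\pi Jc_K(1-x^3).$$

In the same way, $\int|\phi(t)|^2d_x(\tau t)^2dt=O(\tau^3)$. By (12), the cross term $\int(\bar\phi\xi_n)(t)\,d_x(\tau t)\,dt$ is then $O_p(\tau^{7/2})$. This proves (19) for fixed $x$.

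For uniformity, take $1<p'<p$ and $w(u)=\min(u^4,u^{-p'})$. The ratio $d_x(u)/w(u)$ extends continuously to $(x,u)\in(0,\infty)\times[0,\infty]$. Furthermore,

$$\tau^{-3}\,\mathrm E\int(|\phi|^2+|\xi_n|^2)(t)\,w(\tau t)\,dt=O(1).$$

The normalized integrals are thus stochastically equicontinuous in $x$, as required.

The limit in (19) has the unique minimizer $x_0=\{\|K\|^2/(3Jc_K)\}^{1/4}$. Together with tightness, this gives $\hat h/\tau\xrightarrow{p}x_0$. By (5), $\sqrt nB(\hat h)\xrightarrow{p}2\kappa\|f\|^2x_0^2$, and (9) completes the proof. ∎

*Remark 3.* A gamma population with shape $\theta$ and unit scale has $|\phi(t)|^2=(1+t^2)^{-\theta}$. For $\theta<2$, $A(h)\asymp h^{2\theta}$ near zero. Here $hq(h)\asymp h^2$ if $\theta>1/2$, and $hq(h)\le h$ in any case, so that (8) holds. It also holds for Pareto populations with finite variance, where $|\phi(t)|\sim c/t$.

For $\theta>2$ we have $A(h)=o(h^4)$, and the coverage tends to zero. The same happens whenever $\int t^4|\phi|^2<\infty$, in particular for lognormal populations.

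The case $\theta=2$ falls under (III), with $J=1$, $\|f\|^2=1/4$, $\mu=2$ and $\sigma_R^2=197/3456$. With the Gaussian kernel, the nominal 95% interval has limiting coverage of about 92.3%. For piecewise smooth densities with kinks, such as this one, the behaviour of $\hat h$ itself is due to van Es (1992).

## 6. CROSS-VALIDATION WITH FLAT-TOP KERNELS: VALIDITY WITHOUT SMOOTHNESS CONDITIONS

Under (K1), inference fails for smooth populations. Under (K2) no condition on $Q$ is needed, because minimizing $CV$ already forces the smoothing term to be negligible.

*Proposition 7.* Assume (K2), and let $\hat h$ be the cross-validation bandwidth.

(I) For every sample with $n\ge2$ and $\hat\mu>0$,

$$0\le\hat R_{\hat h}-\hat R_0\le\frac{4\hat h}{\hat\mu\sqrt n}.$$

(II) Almost surely, $\hat h\to0$ and $\sqrt n(\hat R_{\hat h}-\hat R_0)\to0$. Hence, for every non-negative population with $\mu>0$, finite variance and $\sigma_R>0$, statement (8) holds and $I_\alpha$ has limiting coverage $1-\alpha$.

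*Proof.* (I) We may suppose $\hat h>0$. Let $T\ge1/\hat h$. The function $m$ is non-increasing, and equals 1 on $[0,1]$. Consequently,

$$m(t/T)-m(\hat ht)\ge\{1-k(\hat ht)\}^2\,1_{\{t\le T\}}.$$

From $CV(\hat h)\le CV(1/T)$, (10) and $K(0)\le2/\pi$, it follows that

$$\int_0^T|\phi_n(t)|^2\{1-k(\hat ht)\}^2dt\le\frac{8T}n.\tag{20}$$

Put $S(T)=\int_0^T|\phi_n(t)|\{1-k(\hat ht)\}\,dt$. This function vanishes for $T\le1/\hat h$. By (20) and the Cauchy–Schwarz inequality, $S(T)\le T\sqrt{8/n}$. Integration by parts gives

$$\varepsilon_n:=\frac1\pi\int|\phi_n(t)|\,\frac{1-k(\hat ht)}{t^2}\,dt=\frac2\pi\int_{1/\hat h}^\infty\frac{S(T)}{T^3}\,dT\le\frac{2\hat h}{\sqrt n}.\tag{21}$$

Identity (6) may be integrated against signed measures with a finite absolute first moment. Hence

$$\hat\Delta_{\hat h}-\hat\Delta_0=\frac2\pi\int|\phi_n(t)|^2\,\frac{1-k(\hat ht)^2}{t^2}\,dt.$$

Since $|\phi_n|\le1$ and $0\le1-k^2\le2(1-k)$, this lies in $[0,4\varepsilon_n]$, which proves (I).

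(II) The function $\phi$ does not have compact support. Otherwise $F$ would have an entire density, which could not vanish on the negative half-line. Given $\epsilon>0$, there is therefore $T>2/\epsilon$ with $\int_{2/\epsilon}^T|\phi|^2>0$.

If $\hat h\ge\epsilon$, then (20) gives $\int_{2/\epsilon}^T|\phi_n|^2\le8T/n$. The left side converges a.s. to a positive number, so this happens only finitely often. Thus $\hat h\to0$ a.s., and the remaining claims follow from (I) and (7). ∎

The estimate $\hat f_{\hat h}$ may take negative values. We remove them by isotonizing its distribution function, a classical device (see Mammen, 1991, for its use after smoothing). For $\hat h>0$, let

$$H(x)=\int_{\mathbb R}(x-y)_+\hat f_{\hat h}(y)\,dy,$$

let $\tilde H$ be the greatest convex minorant of $H$, and put

$$E=\{x:\tilde H(x)=H(x)\},\qquad\tilde f=\hat f_{\hat h}\,1_E.$$

Let $\tilde\mu$, $\tilde\Delta$ and $\tilde R=\tilde\Delta/(2\tilde\mu)$ be the mean, mean difference and Gini index of $\tilde f$. If $\hat h=0$, we put $\tilde R=\hat R_0$.

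*Proposition 8.* Assume (K2). Whenever $\hat h>0$, $\tilde f$ is a probability density on $\mathbb R$. If $F$ has a density, then also $\int_{\mathbb R}|\tilde f-f|\le\int_{\mathbb R}|\hat f_{\hat h}-f|$. Whether or not $F$ has a density, $\sqrt n(\tilde R-\hat R_0)\to0$ a.s., so that (8) holds for $\tilde R$.

*Proof.* Let $H_0(x)=n^{-1}\sum_j(x-X_j)_+$. The estimate $\hat f_{\hat h}$ has the same mass and mean as $F_n$. Thus (6) gives

$$H(x)-H_0(x)=\frac1\pi\int\mathrm{Re}\{e^{-itx}\phi_n(t)\}\,\frac{1-k(\hat ht)}{t^2}\,dt,$$

and $|H-H_0|\le\varepsilon_n$. Since $H_0$ is convex, $\tilde H$ exists and $|\tilde H-H_0|\le\varepsilon_n$. In particular, its slopes tend to 0 at $-\infty$ and to 1 at $+\infty$.

The minorant is affine on each component of the open set $E^c$, so $E$ is not empty. At $x\in E$, a supporting line of $\tilde H$ touches the smooth function $H$ from below. Hence $\tilde H'(x)=H'(x)$ and $\hat f_{\hat h}(x)=H''(x)\ge0$.

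It follows that $\tilde H'$ is a continuous distribution function. It agrees with $H'$ on $E$ and at $\pm\infty$, and it is constant on each component $I$ of $E^c$. Therefore $\int_I\hat f_{\hat h}=0$ for each such $I$, and $\tilde f$ is the density of $\tilde H'$. Moreover,

$$\int_I|\tilde f-f|=\int_If=\int_I(f-\hat f_{\hat h})\le\int_I|f-\hat f_{\hat h}|,$$

which proves the $L^1$ inequality.

The function $\int_{\mathbb R}(x-y)_+\tilde f(y)\,dy=\tilde H(x)-\tilde H(-\infty)$ is within $2\varepsilon_n$ of $H_0(x)$. Letting $x\to\infty$ gives $|\tilde\mu-\hat\mu|\le2\varepsilon_n$. Since $|z|=2z_+-z$, the integrals of $|x-\cdot|$ under $\tilde f$ and under $F_n$ differ by at most $6\varepsilon_n$, for every $x$. Replacing one factor at a time, we get $|\tilde\Delta-\hat\Delta_0|\le12\varepsilon_n$. The last claim now follows from (21) and Proposition 7(II). ∎

It remains to check that the bandwidth of Proposition 7 is a good one for the density. This is an auxiliary result of the type of Hall (1983) and Stone (1984), and we include a proof for the class (K2). Write $\mathrm{MISE}(h)=\mathrm E\|\hat f_h-f\|^2$ for deterministic $h$.

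*Proposition 9.* Assume (K2) and $\|f\|<\infty$. Then

$$\frac{\mathrm{MISE}(\hat h)}{\inf_h\mathrm{MISE}(h)}\xrightarrow{p}1,\qquad\|\hat f_{\hat h}-f\|^2\le\{2+o_p(1)\}\inf_h\mathrm{MISE}(h).$$

*Proof.* Put

$$b(h)=\frac1\pi\int|\phi(t)|^2\{1-k(ht)\}^2dt,\qquad v(h)=\frac{\|K\|^2}{nh},\qquad M=b+v.$$

By Parseval's identity, $0\le M-\mathrm{MISE}\le\|f\|^2/n$. The function $b$ is continuous and non-decreasing, with $b(0+)=0$. It is positive, because $\phi$ does not have compact support. For large $n$, $M$ therefore has a minimizer $h_n$, with $h_n\to0$ and $nM(h_n)\to\infty$. So we may replace MISE by $M$.

Choose $\eta_n\to0$ with $h_n\le\eta_n$ and $P(0<\hat h\le\eta_n)\to1$. By (14), uniformly in $0<h\le\eta_n$,

$$CV(h)+\|f\|^2=\{1+o_p(1)\}M(h)-Y(h),\qquad Y(h)=\frac2\pi\int\mathrm{Re}(\bar\phi\xi_n)(t)\,m(ht)\,dt.$$

Since $m'=2(1-k)k'$ and $\int_0^{2/h}|\phi|\le Ch^{-1/2}$, inequality (12) gives

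$$\mathrm E\{hY'(h)\}^2\le Cn^{-1}h^{-1/2}b(h)\le Ch^{1/2}M(h)^2.$$

For $g$ between $h$ and $h_n$, the monotonicity of $b$ and $v$ gives $M(g)\le M(h)+M(h_n)\le2M(h)$. Hence

$$|Y(h)-Y(h_n)|\le2M(h)\int_0^{\eta_n}\frac{|Y'(g)|}{M(g)}\,dg,$$

and the last integral has mean $O(\eta_n^{1/4})$. The inequality $CV(\hat h)\le CV(h_n)$ now yields $M(\hat h)/M(h_n)\xrightarrow{p}1$. Finally, by (13),

$$\|\hat f_{\hat h}-f\|^2\le2b(\hat h)+\frac2\pi\int|\xi_n(t)|^2k(\hat ht)^2dt=\{2+o_p(1)\}M(\hat h).\qquad∎$$

*Remark 4.* If $\int t^{2s}|\phi|^2<\infty$ for some $s>0$, then $b(h)=O(h^{2s})$. The integrated squared error is then $O_p(n^{-2s/(2s+1)})$, without knowledge of $s$. One estimate, with one automatic bandwidth, thus describes the density at the usual optimal rate and provides an asymptotically valid interval for $R$. Proposition 9 concerns the signed estimate. For $\tilde f$ we have proved the $L^1$ comparison of Proposition 8, and make no claim on the squared error.

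## REFERENCES

E. BEUTNER, H. ZÄHLE (2023), *Donsker results for the empirical process indexed by functions of locally bounded variation and applications to the smoothed empirical process*, "Bernoulli", 29, pp. 205-228.

P.J. BICKEL, Y. RITOV (2003), *Nonparametric estimators which can be "plugged-in"*, "The Annals of Statistics", 31, pp. 1033-1053.

A.W. BOWMAN (1984), *An alternative method of cross-validation for the smoothing of density estimates*, "Biometrika", 71, pp. 353-360.

S.-T. CHIU (1991), *Bandwidth selection for kernel density estimation*, "The Annals of Statistics", 19, pp. 1883-1905.

P.L. CONTI, G.M. GIORGI (2001), *Distribution-free estimation of the Gini inequality index: the kernel method approach*, "Statistica", 61, pp. 5-14.

V.H. DE LA PEÑA, E. GINÉ (1999), *Decoupling: from dependence to independence*, Springer, New York.

L. DEVROYE (1992), *A note on the usefulness of superkernels in density estimation*, "The Annals of Statistics", 20, pp. 2037-2056.

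E. GINÉ, R. NICKL (2008), *Uniform central limit theorems for kernel density estimators*, "Probability Theory and Related Fields", 141, pp. 333-387.

E. GINÉ, R. NICKL (2009), *An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation*, "Probability Theory and Related Fields", 143, pp. 569-596.

P. HALL (1983), *Large sample optimality of least squares cross-validation in density estimation*, "The Annals of Statistics", 11, pp. 1156-1174.

N.L. HJORT, S.G. WALKER (2001), *A note on kernel density estimators with optimal bandwidths*, "Statistics and Probability Letters", 54, pp. 153-159.

W. HOEFFDING (1948), *A class of statistics with asymptotically normal distribution*, "The Annals of Mathematical Statistics", 19, pp. 293-325.

E. MAMMEN (1991), *Estimating a smooth monotone regression function*, "The Annals of Statistics", 19, pp. 724-740.

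W.K. NEWEY, F. HSIEH, J.M. ROBINS (2004), *Twicing kernels and a small bias property of semiparametric estimators*, "Econometrica", 72, pp. 947-962.

B.U. PARK, J.S. MARRON (1990), *Comparison of data-driven bandwidth selectors*, "Journal of the American Statistical Association", 85, pp. 66-72.

D.N. POLITIS, J.P. ROMANO (1999), *Multivariate density estimation with general flat-top kernels of infinite order*, "Journal of Multivariate Analysis", 68, pp. 1-25.

H. QIU, A. LUEDTKE, M. CARONE (2021), *Universal sieve-based strategies for efficient estimation using machine learning tools*, "Bernoulli", 27, pp. 2300-2336.

D. RADULOVIĆ, M. WEGKAMP (2003), *Necessary and sufficient conditions for weak convergence of smoothed empirical processes*, "Statistics and Probability Letters", 61, pp. 321-336.

M. RUDEMO (1982), *Empirical choice of histograms and kernel density estimators*, "Scandinavian Journal of Statistics", 9, pp. 65-78.

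C.J. STONE (1984), *An asymptotically optimal window selection rule for kernel density estimates*, "The Annals of Statistics", 12, pp. 1285-1297.

A.W. VAN DER VAART (1994), *Weak convergence of smoothed empirical processes*, "Scandinavian Journal of Statistics", 21, pp. 501-504.

B. VAN ES (1992), *Asymptotics for least squares cross-validation bandwidths in nonsmooth cases*, "The Annals of Statistics", 20, pp. 1647-1657.

N. WIENER (1939), *The ergodic theorem*, "Duke Mathematical Journal", 5, pp. 1-18.

## SUMMARY

*Kernel estimation of the Gini index under finite variance: exact bandwidth conditions and cross-validation*

We ask when the Gini index of a kernel density estimate has the same normal limit as the sample Gini index. Incomes are independent, identically distributed and non-negative, with finite variance, and the limit is assumed non-degenerate. For symmetric non-negative kernels with a finite first moment, we give a necessary and sufficient condition on an arbitrary data-dependent bandwidth. For least squares cross-validation with a class of unimodal kernels, including the Gaussian and Epanechnikov ones, we give a necessary and sufficient condition on the population. With a smooth monotone flat-top kernel, cross-validation yields the normal limit without any further condition on the population. This remains true after a correction which makes the density estimate non-negative.
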